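\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{exam}[theorem]{\bf Example}
\newtheorem{observation}[theorem]{Observation}
\def\C{{\mathbb C}}
\def\LL{{\mathbb L}}
\def\PP{{\mathbb P}}
\def\cS{{\mathcal S}}
\def\cC{{\mathcal C}}
\def\cO{{\mathcal O}}
\def\lam{\lambda}
\def\diag{\mathrm{diag}}
\def\rank{\mathrm{rank}\,}
\def\nrank{\mathrm{nrk}\,}
\def\hY{\widehat Y}

\title{A characterization of the linearizations in the ansatz spaces of multivariable state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cS(\lam)$ be the system matrix and $G(\lam)$ the transfer function of a multivariable state-space system. Bist and Behera proved that a pencil in the ansatz space $\LL_1(G)$ is a Rosenbrock linearization if its diagonal blocks have full Z-rank. We replace this sufficient condition by a necessary and sufficient one, and do the same for linearizations and strong linearizations of $\cS(\lam)$ and $G(\lam)$. We also find the Z-ranks that occur, the exact codimension of the exceptional set, and the restrictions on the Kronecker form. As a special case, we determine all linearizations and strong linearizations in the space $\mathcal L_1(P)$ of a singular matrix polynomial, together with all their Kronecker forms.
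\end{abstract}

\section{Introduction}
Let $P(\lam)$ be an $r\times r$ matrix polynomial of degree $k\ge2$. It is regular if $\det P(\lam)\not\equiv0$, and singular otherwise. A $kr\times kr$ pencil that is unimodularly equivalent to $\diag(P(\lam),I)$ is a \emph{linearization} of $P(\lam)$. It is \emph{strong} if it also retains the elementary divisors at infinity. Mackey, Mackey, Mehl and Mehrmann \cite{MMMM} introduced the ansatz space
$$\mathcal L_1(P)=\{L(\lam)=\lam X+Y:\ L(\lam)(\Lambda_{k-1}\otimes I_r)=v\otimes P(\lam),\ v\in\C^k\},$$
where $\Lambda_{k-1}=[\lam^{k-1},\dots,\lam,1]^T$. For regular $P$, a pencil in this space is a linearization exactly when a certain block $Z$ of its coefficients is nonsingular. The pencil is then said to have \emph{full Z-rank}.

For singular $P$, De Ter\'an, Dopico and Mackey \cite{DDM} proved that full Z-rank is still sufficient. Their Examples 2 and 3 show that it is not necessary, and that a linearization in $\mathcal L_1(P)$ need not be strong. Fa{\ss}bender and Saltenberger \cite[Theorem 5]{FS} restored the equivalence under a hypothesis on left null vectors which, by their Theorem 4, is itself equivalent to full Z-rank. Das and Bora \cite{DB} extended the sufficient condition to rectangular polynomials. To our knowledge, the linearizations of deficient Z-rank have not been characterized.

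Now consider the linear time invariant system
$$A\Big(\frac d{dt}\Big)x(t)=Bu(t),\qquad y(t)=Cx(t)+D\Big(\frac d{dt}\Big)u(t).$$
Here $A(\lam)=\sum_j\lam^jA_j$ is $n\times n$ and regular of degree $m\ge1$, $D(\lam)=\sum_j\lam^jD_j$ is $r\times r$ of degree $k\ge2$, and $B$, $C$ are constant. The system matrix, its second block row and the transfer function are
$$\cS(\lam)=\left[\begin{array}{c|c}A(\lam)&-B\\\hline C&D(\lam)\end{array}\right],\qquad R(\lam)=[\,C\ \ D(\lam)\,],\qquad G(\lam)=D(\lam)+CA(\lam)^{-1}B.$$
Bist and Behera \cite{BB} defined the space $\LL_1(G)$ of pencils
\begin{equation}\label{pencil}
\LL(\lam)=\left[\begin{array}{c|c}L(\lam)&-ve_k^T\otimes B\\\hline we_m^T\otimes C&K(\lam)\end{array}\right],
\end{equation}
where $L\in\mathcal L_1(A)$ and $K\in\mathcal L_1(D)$ have ansatz vectors $v$ and $w$. Their main theorem \cite[Section 5]{BB} states that $\LL(\lam)$ is a Rosenbrock linearization of $\cS(\lam)$ if $v,w\ne0$ and both $L$ and $K$ have full Z-rank. For state matrices of degree one, strong linearizations were built from ansatz spaces by Das and Alam \cite{DA} and by Dopico, Marcaida and Quintana \cite{DMQ}, again from pencils of full Z-rank. Other families of linearizations appear in \cite{PQ,BB2}. The double ansatz pencils of a singular polynomial, which are never linearizations, are analysed in \cite{DN}.

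In this paper we remove the Z-rank hypothesis and obtain the following results.
\begin{enumerate}
\item The pencil (\ref{pencil}) is a Rosenbrock linearization if and only if $L$ has full Z-rank and an explicit $\ell\times d$ matrix polynomial has rank $d$ at every point of $\C$. Here $\ell=r-\nrank R$ and $d$ is the Z-rank deficiency of $K$. Tests of the same kind decide whether the pencil is a linearization, or a strong linearization, of $\cS$ or of $G$ (Theorems \ref{main} and \ref{mainG}).
\item Every deficiency $d\le\ell$ occurs. For fixed $L$ of full Z-rank and fixed $w\neq0$, the pencils that fail have codimension $\ell+1$ if all left minimal indices of $R$ are zero, and codimension $\ell$ otherwise. The Z-rank test gives only the lower bound one (Theorem \ref{codim}).
\item The Kronecker forms of the linearizations obey a simple combinatorial rule (Theorem \ref{kron}). The rule is exact for $\mathcal L_1(P)$ and for a natural enlargement of $\LL_1(G)$. In $\LL_1(G)$ itself it is always necessary, and we prove that it is exact for strong linearizations when $\nrank G=\nrank R$, which holds for almost all $B$.
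\end{enumerate}

Section 2 collects definitions and properties of the companion pencil. Sections 3 and 4 contain the criteria for $\cS(\lam)$ and $G(\lam)$. Section 5 treats the exceptional set and Section 6 the Kronecker forms. Section 7 deals with double ansatz pencils and related spaces.

{\bf Notation.} We write $\nrank$ for the normal rank, $e_j$ for a standard unit vector, and $\cO_\infty$ for the ring of proper rational functions. Unimodular equivalence is denoted by $\sim$, and equivalence by matrices invertible over $\cO_\infty$ by $\sim_\infty$. The sum of a list $\eta$ is $|\eta|$. We allow $n=0$. In that case $\cS=R=G=D$, $\LL_1(G)=\mathcal L_1(D)$, and all conditions on $L$ are void.

\section{Basic results}
We use the following facts on minimal bases \cite{Forney}. Let the rows of a matrix polynomial $Y$ form a basis of the left null space of a rational matrix $M$, with degrees $\eta_1\ge\dots\ge\eta_\ell$. Put
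$$Y(\infty):=\lim_{\lam\to\infty}\diag(\lam^{-\eta_i})\,Y(\lam).$$
Then $Y$ is a \emph{left minimal basis} of $M$ if and only if $\rank Y(\lam)=\ell$ for all $\lam\in\C\cup\{\infty\}$. In that case the $\eta_i$ are the \emph{left minimal indices}. The rows of $Y$ are then a basis of the $\C[\lam]$-module of polynomial left null vectors, and the rows of $\diag(\lam^{-\eta_i})Y$ are a basis of the $\cO_\infty$-module of proper ones. Moreover, $\eta_i$ is the least $j$ for which the null space contains $\ell-i+1$ independent polynomial vectors of degree at most $j$.

Put $\cS_\infty=\cS\,\diag(\lam^{-m}I_n,\lam^{-k}I_r)$. When $L$ is regular, the transfer function of (\ref{pencil}) is $\mathbb G=K+(we_m^T\otimes C)L^{-1}(ve_k^T\otimes B)$.

\begin{definition}\label{defs}
The pencil $\LL(\lam)$ is called
\begin{enumerate}
\item[(a)] a {\em Rosenbrock linearization} of $\cS$ if there are unimodular $U,V$ of order $mn$ and $\widetilde U,\widetilde V$ of order $kr$ with
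$$\diag(U,\widetilde U)\,\LL\,\diag(V,\widetilde V)=\diag(I_{(m-1)n},\cS,I_{(k-1)r});$$
\item[(b)] a {\em linearization of} $\cS$ if $\LL\sim\diag(\cS,I)$, and a {\em strong} one if in addition $\lam^{-1}\LL\sim_\infty\diag(\cS_\infty,I)$;
\item[(c)] a {\em linearization of} $G$ if $L$ is regular and $\mathbb G\sim\diag(G,I)$, and a {\em strong} one if in addition $\lam^{-1}\mathbb G\sim_\infty\diag(\lam^{-k}G,I)$.
\end{enumerate}
\end{definition}

Part (a) is the property established in the main theorem of \cite{BB}. (The definition there also mentions a nonsingular leading coefficient of $K$, which that theorem neither assumes nor obtains.) We use the strong notion in (c) only when $CA^{-1}B$ is proper. If $A_m$ is nonsingular and the realization is minimal, it is the notion of \cite{ADMZ}. For $n=0$, parts (b) and (c) are the usual notions for matrix polynomials.

For $P=\sum_{j=0}^p\lam^jP_j$, let $\cC_P$ be the first companion pencil. Its first block row is $[\lam P_p+P_{p-1},P_{p-2},\dots,P_0]$, and its other $p-1$ block rows form $T_P=\lam[\,0\ \ I\,]-[\,I\ \ 0\,]$. Define the Horner shifts and the Horner row by
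$$P^{[j]}=\lam^jP_p+\lam^{j-1}P_{p-1}+\dots+P_{p-j},\qquad H_P=[\,I,\ P^{[1]},\ \dots,\ P^{[p-1]}\,].$$
The companion pencil of the system is
$$\cC_1=\left[\begin{array}{c|c}\cC_A&-e_1e_k^T\otimes B\\\hline e_1e_m^T\otimes C&\cC_D\end{array}\right].$$
Let $R_1=[\,e_1e_m^T\otimes C\ \ \cC_D\,]$ be its second block row. Since $\cC_A(\Lambda_{m-1}\otimes I)=e_1\otimes A$, its transfer function is $G_1=\cC_D+e_1e_k^T\otimes CA^{-1}B$. The next lemma is \cite[Theorem 1]{FS} applied to the two diagonal blocks.

\begin{lemma}\label{factor}
The pencils in $\LL_1(G)$ with ansatz vectors $v,w$ are exactly
$$\LL=\diag(E_L,E_K)\,\cC_1,\qquad E_L=[\,v\otimes I_n\ \ W_L\,],\quad E_K=[\,w\otimes I_r\ \ W_K\,],$$
where $E_L$ and $E_K$ are square and $W_L,W_K$ are arbitrary constant matrices.
\end{lemma}

\begin{proof}
Comparing coefficients shows that a pencil annihilates $\Lambda_{p-1}\otimes I$ if and only if it equals $WT_P$ for a constant $W$. Apply this to $L-v\otimes(\text{first block row of }\cC_A)$, and similarly to $K$. This gives $L=E_L\cC_A$ and $K=E_K\cC_D$. The off-diagonal blocks agree because $E_L(e_1\otimes I)=v\otimes I$ and $E_K(e_1\otimes I)=w\otimes I$.
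\end{proof}

The matrices $W_L$ and $W_K$ are read off from the leading coefficients of $L$ and $K$ by deleting the first block column. Let the columns of $N_L$ and $N_K$ be bases of $\ker E_L$ and $\ker E_K$, and let $d_L$ and $d_K$ be the dimensions of these kernels. If $v\neq0$ and $\Gamma$ is nonsingular with $\Gamma v=e_1$, then $(\Gamma\otimes I)E_L$ is block upper triangular with diagonal blocks $I$ and $-Z$. So $d_L$ is the Z-rank deficiency of $L$. We say that $L$ has full Z-rank if $d_L=0$, which includes $v\ne0$. The same applies to $K$.

\begin{observation}\label{obs}
Let $J,J'\in\C^{s\times q}$ have rank $q$, and let the subspace $\mathcal N\subseteq\C^s$ meet the range of $J$ only in $0$. Then some $E\in\C^{s\times s}$ satisfies $EJ=J'$ and $\ker E=\mathcal N$. Indeed, the map $Jx+\mathcal N\mapsto J'x$ extends to an injective linear map $\C^s/\mathcal N\to\C^s$.
\end{observation}

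Let $Y_R$, $Y_{\cS}$ and $Y_G$ be left minimal bases of $R$, $\cS$ and $G$, and put
$$\hY_R=Y_RH_D,\qquad \hY_{\cS}=Y_{\cS}\,\diag(H_A,H_D),\qquad \hY_G=Y_GH_D.$$
The next lemma adapts standard properties of the companion form; compare \cite{DDM}.

\begin{lemma}\label{comp}
\begin{enumerate}
\item[(a)] $\cC_1$ is a Rosenbrock linearization and a strong linearization of $\cS$. It is a linearization of $G$, and a strong one if $CA^{-1}B$ is proper.
\item[(b)] The rows of $\hY_R$, $\hY_{\cS}$, $\hY_G$ are bases of the modules of polynomial left null vectors of $R_1$, $\cC_1$, $G_1$, respectively. The first two are minimal bases with the row degrees of $Y_R$ and $Y_{\cS}$. If $CA^{-1}B$ is proper, the third is a minimal basis with the row degrees of $Y_G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_P$ be the identity matrix with its first block row replaced by $H_P$, and put $V_P=\left[\begin{smallmatrix}e_p^T\otimes I\\T_P\end{smallmatrix}\right]$. Both are unimodular. From $H_P\cC_P=e_p^T\otimes P$ we obtain
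$$\diag(U_A,U_D)\,\cC_1=\begin{bmatrix}A&0&-B&0\\0&I&0&0\\C&0&D&0\\0&0&0&I\end{bmatrix}\diag(V_A,V_D),\qquad U_DG_1=\diag(G,I)V_D.$$
This proves the assertions in (a) on unimodular equivalence. It also proves the first assertion in (b), where for $R_1$ one uses the last two block rows.

The matrix $V_P^\infty=\left[\begin{smallmatrix}e_1^T\otimes I\\\lam^{-1}T_P\end{smallmatrix}\right]$ is invertible over $\cO_\infty$, and the first block column of its inverse is $\lam^{1-p}\Lambda_{p-1}\otimes I$. Hence
$$\lam^{-1}\cC_1\,\diag(V_A^\infty,V_D^\infty)^{-1}=\begin{bmatrix}\lam^{-m}A&*&-\lam^{-k}B&*\\0&I&0&0\\\lam^{-m}C&*&\lam^{-k}D&*\\0&0&0&I\end{bmatrix}.$$
The starred blocks are proper, so row operations over $\cO_\infty$ remove them. If $CA^{-1}B$ is proper, the same argument applies to $\lam^{-1}G_1(V_D^\infty)^{-1}=\left[\begin{smallmatrix}\lam^{-k}G&*\\0&I\end{smallmatrix}\right]$. This proves (a).

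Finally, let $y$ be a polynomial row such that $y$ and $yP$ have degree at most $\eta$. For $1\le j<p$ we have $\deg(P-\lam^{p-j}P^{[j]})<p-j$, and therefore $\deg(yP^{[j]})<\eta$. This applies to the rows of $Y_R$, for which $yD=0$. It applies to the rows $[y_1\ y_2]$ of $Y_{\cS}$, for which $y_1A=-y_2C$ and $y_2D=y_1B$. When $CA^{-1}B$ is proper it applies to the rows of $Y_G$, for which $yD=-yCA^{-1}B$. Thus passing from $Y$ to $\hY$ keeps the row degrees and only inserts zero columns in $Y(\infty)$.
\end{proof}

\section{Linearizations of the Rosenbrock system matrix}
By Lemmas \ref{factor} and \ref{comp}, we must decide when multiplication by a singular constant matrix preserves an equivalence class. Let $(\cO,\Omega)$ stand for either $(\C[\lam],\C)$ or $(\cO_\infty,\{\infty\})$. In both cases $\cO$ is a principal ideal domain whose maximal ideals correspond to the points of $\Omega$.

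\begin{lemma}\label{key}
Let $M\in\C(\lam)^{s\times t}$, and let the rows of $Y$ be a basis of the module $\{y\in\cO^{1\times s}:yM=0\}$. Let $E\in\C^{s\times s}$, and let the $d$ columns of $N$ be a basis of $\ker E$. The following are equivalent.
\begin{enumerate}
\item[(i)] $EM=UMV$ for some $U,V$ invertible over $\cO$.
\item[(ii)] The rows of $EM$ and the rows of $M$ generate the same $\cO$-module.
\item[(iii)] $\rank Y(\lam)N=d$ for every $\lam\in\Omega$.
\item[(iv)] $EM=UM$ for some $U$ invertible over $\cO$.
\end{enumerate}
\end{lemma}

\begin{proof}
After multiplying $M$ by a nonzero scalar function, we may assume that its entries lie in $\cO$. Let $\mathcal M\subseteq\cO^{1\times t}$ be its row module.

(i)$\Rightarrow$(ii). The row module of $EM$ is contained in $\mathcal M$ and equals $\mathcal MV$. Hence $\mathcal M\subseteq\mathcal MV^{-1}\subseteq\mathcal MV^{-2}\subseteq\cdots$. This chain stabilizes because $\cO^{1\times t}$ is Noetherian. Multiplying by a power of $V$ gives $\mathcal MV=\mathcal M$.

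(ii)$\Rightarrow$(iii). We have $M=X_1EM$ for some $X_1$ over $\cO$. So $I-X_1E=X_2Y$ for some $X_2$ over $\cO$. Multiplication by $N$ gives $N=X_2YN$, and evaluation at $\lam\in\Omega$ gives (iii).

(iii)$\Rightarrow$(iv). By the Smith form over $\cO$, there is $X$ over $\cO$ with $XYN=I_d$. Choose a constant $N'$ such that $[N'\ N]$ is nonsingular, and then a constant $Q$ such that $[EN'\ Q]$ is nonsingular. Put $U=E+QXY$. Then $UM=EM$, and
$$U\,[N'\ \ N]=[EN'\ \ Q]\begin{bmatrix}I&0\\XYN'&I_d\end{bmatrix}$$
shows that $U$ is invertible over $\cO$.

(iv)$\Rightarrow$(i) is immediate.
\end{proof}

We can now prove the main result. A rank condition on a matrix with no columns is understood to hold.

\begin{theorem}[Characterization of linearizations in $\LL_1(G)$]\label{main}
Let $\LL(\lam)\in\LL_1(G)$ be as in {\rm(\ref{pencil})}.
\begin{enumerate}
\item[(a)] $\LL$ is a Rosenbrock linearization of $\cS$ if and only if $L$ has full Z-rank and
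$$\rank\hY_R(\lam)N_K=d_K\qquad\text{for all }\lam\in\C.$$
\item[(b)] $\LL$ is a linearization of $\cS$ if and only if
$$\rank\hY_{\cS}(\lam)\,\diag(N_L,N_K)=d_L+d_K\qquad\text{for all }\lam\in\C.$$
It is a strong linearization if and only if this also holds for $\lam=\infty$.
\item[(c)] If $\LL$ is a linearization of $\cS$, then $\LL=U\cC_1$ with $U$ unimodular. In particular, $\LL$ and $\cC_1$ have the same right minimal bases and the same right kernel at each $\lam\in\C$.
\end{enumerate}
Parts {\rm(b)} and {\rm(c)} hold for every pencil $E\cC_1$ with $E$ constant and square, with a basis of $\ker E$ in place of $\diag(N_L,N_K)$.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{comp}(a), $\LL$ is a Rosenbrock linearization if and only if
$$\diag(E_L,E_K)\,\cC_1=\diag(U,\widetilde U)\,\cC_1\,\diag(V,\widetilde V)$$
with unimodular blocks $U,\widetilde U,V,\widetilde V$. Suppose this holds. The $(1,1)$ block reads $E_L\cC_A=U\cC_AV$. As $\cC_A$ is regular, $E_L$ is nonsingular. The second block row reads $E_KR_1=\widetilde UR_1\,\diag(V,\widetilde V)$. Lemma \ref{key} with $M=R_1$, together with Lemma \ref{comp}(b), gives the rank condition.

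Conversely, the rank condition and Lemma \ref{key} give a unimodular $\widetilde U$ with $E_KR_1=\widetilde UR_1$. Then $\LL=\diag(E_L,\widetilde U)\,\cC_1$, which is a Rosenbrock linearization when $E_L$ is nonsingular.

(b), (c) By Lemma \ref{comp}(a), $E\cC_1$ is a linearization of $\cS$ if and only if $E\cC_1\sim\cC_1$. It is strong if and only if also $\lam^{-1}E\cC_1\sim_\infty\lam^{-1}\cC_1$. Apply Lemma \ref{key} to $\cC_1$ over $\C[\lam]$ and to $\lam^{-1}\cC_1$ over $\cO_\infty$. By Lemma \ref{comp}(b), the required bases are $\hY_{\cS}$ and $\diag(\lam^{-\eta_i})\hY_{\cS}$, where the $\eta_i$ are the row degrees of $\hY_{\cS}$.
\end{proof}

The theorem of \cite{BB} is the ``if'' part of (a) with $d_K=0$. Taking $n=0$ gives the following.

\begin{corollary}\label{poly}
Let $P$ be a square matrix polynomial of degree at least two, with left minimal basis $Y_P$. Let $L=E\cC_P\in\mathcal L_1(P)$, and let the columns of $N$ be a basis of $\ker E$. Then $L$ is a linearization of $P$ if and only if $(Y_PH_P)(\lam)N$ has full column rank for all $\lam\in\C$. It is a strong linearization if and only if the same holds for all $\lam\in\C\cup\{\infty\}$.
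\end{corollary}

\section{Linearizations of the transfer function}
For $G(\lam)$ the test uses the left null space of $G$ in place of that of $R$.

\begin{theorem}\label{mainG}
A pencil $\LL(\lam)\in\LL_1(G)$ is a linearization of $G$ if and only if $L$ has full Z-rank and
$$\rank\hY_G(\lam)N_K=d_K\qquad\text{for all }\lam\in\C.$$
If $CA^{-1}B$ is proper, then $\LL$ is a strong linearization of $G$ if and only if in addition $\rank\hY_G(\infty)N_K=d_K$.
\end{theorem}

\begin{proof}
The pencil $L=E_L\cC_A$ is regular if and only if $E_L$ is nonsingular. In that case $E_L$ cancels in the transfer function, and $\mathbb G=E_KG_1$. Now use Lemma \ref{comp}, and apply Lemma \ref{key} to $G_1$ over $\C[\lam]$ and to $\lam^{-1}G_1$ over $\cO_\infty$.
\end{proof}

The answer depends on the coupling matrices, and not only on whether $L$ and $K$ linearize $A$ and $D$.

\begin{exam}\rm
Let $n=1$, $L=\cC_A$, $B=[1\ \ 0]$ and $D=\diag(\lam^2,0)$. Take $w=e_1$ and $E_K=[e_1,e_2,e_3,e_2]$, so that
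$$K=\begin{bmatrix}\lam&0&0&0\\0&-1&0&\lam\\-1&0&\lam&0\\0&0&0&0\end{bmatrix},\qquad N_K=\begin{bmatrix}0\\1\\0\\-1\end{bmatrix},\qquad H_DN_K=\begin{bmatrix}0\\1\end{bmatrix}.$$
This strong linearization of $D$ is the square version of \cite[Example 3.9]{DB}, which derives from \cite[Example 2]{DDM}.

If $C=e_1$, then $Y_R=[0\ \ 1]$ and $\hY_RN_K=1$. So $\LL$ is a Rosenbrock linearization although $d_K=1$.

If $C=e_2$, then $Y_R$ is empty, $Y_G=[1\ \ -\lam^2A]$ and $\hY_GN_K=-\lam^2A$. So $\LL$ is neither a Rosenbrock linearization nor a linearization of $G$.

Keep $C=e_2$ and take $E_K=[e_1,e_2,e_3,e_1]$ instead. Then $H_DN_K=e_1$ and $\hY_GN_K=1$. Now $\LL$ is a linearization of $G$, although $K$ is not a linearization of $D$.
\end{exam}

\section{The exceptional set}
We now measure the set of pencils that fail these tests. If a rational matrix $M$ has left minimal indices $\eta_1,\dots,\eta_\ell$, put
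$$c(M)=\begin{cases}\ell+1&\text{if all }\eta_i\text{ are zero (in particular if }\ell=0),\\ \ell&\text{otherwise.}\end{cases}$$

\begin{theorem}\label{codim}
Fix $L\in\mathcal L_1(A)$ of full Z-rank and fix $w\ne0$. Parametrize the corresponding pencils {\rm(\ref{pencil})} by $W_K\in\C^{kr\times(k-1)r}$.
\begin{enumerate}
\item[(a)] The pencils that are not Rosenbrock linearizations form a constructible set whose closure is irreducible of codimension $c(R)$. A Rosenbrock linearization with $d_K=d$ exists if and only if $0\le d\le r-\nrank R$.
\item[(b)] Let $CA^{-1}B$ be proper. The pencils that are not strong linearizations of $G$ form an irreducible variety of codimension $c(G)$, in which the pencils that are not linearizations of $G$ are dense. A strong linearization with $d_K=d$ exists if and only if $0\le d<c(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M=R$ in (a) and $M=G$ in (b). Write $\hY=\hY_M$, $c=c(M)$, $\ell=r-\nrank M$, $s=kr$ and $t=(k-1)r$. Since $D_k\ne0$, we have $M\neq0$, and so $\ell<r\le t$.

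By Lemma \ref{comp}(b), $\hY(\lam)$ has rank $\ell$ at every $\lam\in\PP^1=\C\cup\{\infty\}$. Thus the pairs $(\lam,[x])\in\PP^1\times\PP^{s-1}$ with $\hY(\lam)x=0$ form a projective bundle over $\PP^1$ with fibres of dimension $s-\ell-1$. Its image $\mathcal V\subseteq\PP^{s-1}$ is closed and irreducible, of dimension at most $s-\ell$. The kernel of $\hY(\lam)$ is independent of $\lam$ exactly when the row space of $\hY$ has a constant basis, that is, when all minimal indices are zero. In that case $\dim\mathcal V=s-\ell-1$. Otherwise $\mathcal V$ properly contains a linear space of dimension $s-\ell-1$, and $\dim\mathcal V=s-\ell$. In both cases $\dim\mathcal V=s-c$.

Let $\mathcal I=\{([x],W_K):[x]\in\mathcal V,\ E_Kx=0\}$, and let $\mathcal X$ be its projection to the space of matrices $W_K$. The set $\mathcal X$ is closed because $\mathcal V$ is projective. It consists of the pencils for which $\hY(\lam)N_K$ lacks full column rank at some $\lam\in\PP^1$.

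Split $x$ into $x_0\in\C^r$ and $x'\in\C^t$. The equation $E_Kx=0$ reads $W_Kx'=-w\otimes x_0$. For $x\ne0$ it has no solution $W_K$ if $x'=0$, and an affine space of solutions of dimension $st-s$ if $x'\ne0$. The open subset $\{x'\ne0\}$ of $\mathcal V$ is nonempty, since $s-\ell>r$. So $\mathcal I$ is a locally trivial bundle of affine spaces over an irreducible base. It is therefore irreducible, of dimension $st-c$.

The map $\mathcal I\to\mathcal X$ is injective on the open subset where $\rank E_K=s-1$, and this subset is nonempty by Observation \ref{obs}. Hence $\mathcal X$ is irreducible of codimension $c$. The points of $\mathcal V$ that come from finite $\lam$ form a dense constructible subset. So the pencils that fail at a finite $\lam$ form a dense constructible subset of $\mathcal X$. Theorems \ref{main} and \ref{mainG} now give the assertions on codimension.

In (b), the pencil is a strong linearization if and only if $\PP(\ker E_K)$ misses $\mathcal V$. Every projective subspace of dimension $d-1\ge c-1$ meets $\mathcal V$. If $d<c$, a general subspace of dimension $d-1$ misses $\mathcal V$. It also misses $\PP(e_1\otimes\C^r)$, because $d\le\ell\le t$. By Observation \ref{obs}, it equals $\PP(\ker E_K)$ for some $W_K$.

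In (a), the bound $d\le\ell$ is necessary because $\hY$ has $\ell$ rows. Let $d\le\ell$. The Kronecker form \cite{Gant} of the pencil $R_1$ provides a left minimal basis in which each row has an entry $1$ in a column where all other rows vanish. This basis differs from $\hY$ by a unimodular factor. Selecting $d$ such columns gives a constant $N_0$ with $\rank\hY(\lam)N_0=d$ for all $\lam\in\C$.

As $\rank D_0\le r-\ell$, there is $X_0\in\C^{r\times d}$ of rank $d$ with $D_0X_0=0$. Then
$$\hY(e_k\otimes X_0)=Y_RD^{[k-1]}X_0=\lam^{-1}Y_R(D-D_0)X_0=0.$$
For all but finitely many $\tau$, the last $r$ rows of $N=N_0+\tau\,e_k\otimes X_0$ have rank $d$. For such $\tau$, Observation \ref{obs} gives an $E_K$ whose kernel is the range of $N$. Since $\hY N=\hY N_0$, Theorem \ref{main}(a) applies.
\end{proof}

\begin{corollary}
Full Z-rank of $L$ and $K$ is necessary for a Rosenbrock linearization if and only if $\nrank R=r$. If $c(R)\ge2$, then in the setting of Theorem {\rm\ref{codim}} almost every $K$ of deficient Z-rank gives a Rosenbrock linearization.
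\end{corollary}

\begin{proof}
The first claim follows from Theorems \ref{main}(a) and \ref{codim}(a). For the second, the pencils of deficient Z-rank form the hypersurface $\det E_K=0$, while the exceptional set has codimension at least two.
\end{proof}

For $n=0$ we conclude that full Z-rank characterizes the linearizations in $\mathcal L_1(P)$ if and only if $P$ is regular. It characterizes the strong linearizations if and only if $P$ is regular or has a single left minimal index and that index is positive.

\section{Kronecker forms of the linearizations}
By Theorem \ref{main}(c), a linearization in $\LL_1(G)$ has the finite elementary divisors and right minimal indices of $\cC_1$. It remains to determine the other Kronecker invariants.

The \emph{type} of a pencil is the pair $(\eta,\kappa)$. Here $\eta_1\ge\dots\ge\eta_\ell$ are its left minimal indices, and $\kappa_1\ge\kappa_2\ge\cdots$ are the degrees of its infinite elementary divisors, padded with zeros.

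\begin{definition}
A pair $(\theta,\nu)$ of nonincreasing lists of nonnegative integers, where $\theta$ has $\ell-1$ entries, arises from $(\eta,\kappa)$ by a {\em transfer} if for some $h\in\{1,\dots,\ell\}$
\begin{gather}
\theta_i\ge\eta_i\quad(i<h),\qquad\theta_i=\eta_{i+1}\quad(i\ge h),\label{t1}\\
\nu_i\ge\kappa_i\ge\nu_{i+1}\quad(i\ge1),\qquad|\theta|+|\nu|=|\eta|+|\kappa|.\label{t2}
\end{gather}
\end{definition}

Thus the index $\eta_h$ is deleted, and its value is shared among the preceding indices and the structure at infinity.

Let $M$ be an $s\times t$ pencil, and let $F\in\C^{(s-d)\times s}$ have full row rank. Call $F$ \emph{admissible} for $M$ if $FM$ and $M$ have the same row module over $\C[\lam]$. Let the columns of $N$ be a basis of $\ker F$, and put $\mu=1/\lam$. Lemma \ref{key}, applied to $\left[\begin{smallmatrix}F\\0\end{smallmatrix}\right]$, expresses admissibility in terms of $N$. The type $(\theta,\nu)$ of $FM$ is also determined by $N$:
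\begin{enumerate}
\item[(N1)] The map $z\mapsto zF$ preserves degrees and takes the left null space of $FM$ bijectively onto $\{y:yM=0,\ yN=0\}$. So $\theta$ lists the minimal indices of the latter space.
\item[(N2)] The cokernel of $\mu FM$ over $\cO_\infty$ is isomorphic to $\cO_\infty^s/(\mu M\cO_\infty^t+N\cO_\infty^d)$. So the torsion part of this module is $\bigoplus_i\cO_\infty/(\mu^{\nu_i})$.
\end{enumerate}

The next proposition belongs to the theory of row completion of pencils, for which a general solution is due to Dodig and Sto\v{s}i\'c \cite{DS}; see also \cite[Section 2.2]{ABMR}. Condition (\ref{t1}) is a one-step generalized majorization in their sense. We give a direct proof of the case that we need.

\begin{proposition}\label{steps}
Let $M$ have type $(\eta,\kappa)$. As $F\in\C^{(s-d)\times s}$ runs over the admissible matrices, the types of $FM$ are exactly the pairs that arise from $(\eta,\kappa)$ by $d$ successive transfers.
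\end{proposition}

\begin{proof}
A product $F''F'$ is admissible for $M$ if and only if $F'$ is admissible for $M$ and $F''$ is admissible for $F'M$. So it suffices to treat $d=1$, where $N=x$ is a vector. Let $y_1,\dots,y_\ell$ be a left minimal basis of $M$ with degrees $\eta_1,\dots,\eta_\ell$. By Lemma \ref{key}, $F$ is admissible if and only if the polynomials $y_ix$ have no common root.

\emph{Necessity.} Let $F$ be admissible, and let $h$ be the largest index with $y_hx\ne0$. Let $z_1,\dots,z_{\ell-1}$ be a minimal basis of the space in (N1), with degrees $\theta_1,\dots,\theta_{\ell-1}$. We use the characterization of minimal indices from Section 2.

Since $z_i,\dots,z_{\ell-1}$ are independent null vectors of $M$, we have $\theta_i\ge\eta_{i+1}$. For $i\ge h$, the vectors $y_{i+1},\dots,y_\ell$ annihilate $x$, so $\theta_i=\eta_{i+1}$. For $i<h$, the vectors $z_i,\dots,z_{\ell-1},y_h$ are independent, so $\max(\theta_i,\eta_h)\ge\eta_i$. Since also $\theta_i\ge\eta_{i+1}\ge\eta_h$, we get $\theta_i\ge\eta_i$. This proves (\ref{t1}).

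The pencils $M$ and $FM$ have the same normal rank, finite elementary divisors and right null space. By the Kronecker form, the normal rank of a pencil is the sum of all its minimal indices and the degrees of all its elementary divisors. This gives the equality in (\ref{t2}).

For the inequalities we use the interlacing theorem \cite{Sa,Th}: if deleting one row of a matrix over a principal ideal domain changes its invariant factors from $\gamma_1\mid\gamma_2\mid\cdots$ to $\phi_1\mid\phi_2\mid\cdots$, then $\gamma_i\mid\phi_i\mid\gamma_{i+1}$. After a constant change of basis, $\mu FM$ is $\mu M$ with one row deleted. Applying the theorem over $\cO_\infty$ gives $\nu_i\ge\kappa_i\ge\nu_{i+1}$.

\emph{Sufficiency.} We may assume that $M$ is in Kronecker form. Then $y_i$ is supported on the $i$th left singular block, where it equals $[1,\lam,\dots,\lam^{\eta_i}]$. Let $\kappa$ have $q$ nonzero entries.

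In the cokernel of $\mu M$ over $\cO_\infty$, the finite Jordan blocks and the right singular blocks contribute nothing. The $i$th left singular block contributes a copy of $\cO_\infty$, in which $x$ has the component $\mu^{\eta_i}y_ix$. The $i$th infinite Jordan block contributes a cyclic module $\cO_\infty u_i\cong\cO_\infty/(\mu^{\kappa_i})$. The constant vectors of that block map onto this module, because their image generates it and is closed under multiplication by $\mu$. Hence, by the choice of $x$, we can prescribe independently the polynomials $y_ix$, of degrees at most $\eta_i$, and the torsion component $\sum_{i\le q}t_iu_i$ of $x$.

Let $(\theta,\nu)$ and $h$ satisfy (\ref{t1}) and (\ref{t2}). Put $c_i=\sum_{j<i}(\theta_j-\eta_j)$ for $i\le h$, and $\delta=|\nu|-|\kappa|\geq0$. The numbers $\eta_i-c_i$ are nonincreasing, and $\eta_h-c_h=\delta$. So we may prescribe
$$y_ix=\lam^{c_i}\quad(i\le h),\qquad y_ix=0\quad(i>h).$$
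Since $y_1x=1$, the corresponding $F$ is admissible. The vectors
$$z_i=\lam^{\theta_i-\eta_i}y_i-y_{i+1}\quad(i<h),\qquad z_i=y_{i+1}\quad(h\le i<\ell)$$
annihilate $M$ and $x$, and $\deg z_i=\theta_i$. By their bidiagonal form, they are independent at every finite $\lam$ and have independent leading coefficients. By (N1), $FM$ has left minimal indices $\theta$.

The component of $x$ in $\cO_\infty^\ell$ is $\mu^\delta g$, where $g$ has $h$th entry $1$ and hence belongs to a basis of $\cO_\infty^\ell$. So the module in (N2) is $\cO_\infty^{\ell-1}\oplus\mathcal T$, where $\mathcal T$ has generators $u_1,\dots,u_q,g$ and relations
\begin{equation}\label{rel}
\mu^{\kappa_i}u_i=0\quad(i\le q),\qquad\mu^\delta g+\sum_{i\le q}t_iu_i=0.
\end{equation}
This presentation is triangular, so $\mathcal T$ has length $|\kappa|+\delta=|\nu|$.

It remains to choose the $t_i$. By (\ref{t2}), $\nu$ has at most $q+1$ nonzero entries. Let $\mathcal T'=\bigoplus_{i\le q+1}\cO_\infty/(\mu^{\nu_i})$, with standard generators $g_i$, and put $u_i'=\mu^{\nu_i-\kappa_i}g_i-g_{i+1}$ for $i\le q$. Then $\mu^{\kappa_i}u_i'=0$, because $\kappa_i\ge\nu_{i+1}$. The elements $u_1',\dots,u_q',g_1$ generate $\mathcal T'$. Modulo the $u_i'$ we have $\mu^\delta g_1\equiv\mu^{\nu_{q+1}}g_{q+1}=0$, so $\mu^\delta g_1+\sum t_iu_i'=0$ for suitable $t_i$.

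With these $t_i$, the generators of $\mathcal T'$ satisfy (\ref{rel}). Hence $\mathcal T$ maps onto $\mathcal T'$. The two modules have the same length, so they are isomorphic, and $FM$ has type $(\theta,\nu)$.
\end{proof}

We now show that the ansatz equation excludes none of these types. Let $\mathbb A_1(\cS)$ be the space of all pencils $\LL$ satisfying
$$\LL(\lam)\,\diag(\Lambda_{m-1}\otimes I_n,\Lambda_{k-1}\otimes I_r)=\diag(v\otimes I_n,w\otimes I_r)\,\cS(\lam)$$
for some $v,w$. Put $J=\diag(e_1\otimes I_n,e_1\otimes I_r)$. The argument of Lemma \ref{factor} shows that these are the pencils $E\cC_1$ with $EJ=\diag(v\otimes I_n,w\otimes I_r)$. The subspace on which $E$ is block diagonal is $\LL_1(G)$. For $n=0$ both spaces equal $\mathcal L_1(D)$.

Let $(\eta,\kappa)$ be the type of $\cC_1$. By Lemma \ref{comp}, $\eta$ lists the left minimal indices of $\cS$, and $\kappa$ lists the exponents in the Smith form of $\cS_\infty$ over $\cO_\infty$.

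\begin{theorem}\label{kron}
\begin{enumerate}
\item[(a)] Let $E\cC_1\in\mathbb A_1(\cS)$ be a linearization of $\cS$, and let $d=\dim\ker E$. Then its type is $((\theta,0,\dots,0),\nu)$ with $d$ appended zeros, where $(\theta,\nu)$ arises from $(\eta,\kappa)$ by $d$ transfers. The linearization is strong if and only if $\nu=\kappa$.
\item[(b)] Conversely, for all nonzero $v,w$, every such type is attained by a linearization of $\cS$ in $\mathbb A_1(\cS)$ with ansatz vectors $v,w$ and $\dim\ker E=d$.
\item[(c)] Suppose that $\nrank G=\nrank R$, and that $\nu=\kappa$ or $\kappa=0$. Then the pencil in {\rm(b)} can be chosen to be a Rosenbrock linearization in $\LL_1(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s=mn+kr$.

(a) A nonsingular constant left factor reduces $E$ to $\left[\begin{smallmatrix}F\\0\end{smallmatrix}\right]$, where $F$ has full row rank $s-d$. By Theorem \ref{main}(c), $F$ is admissible for $\cC_1$. The $d$ zero rows contribute $d$ zero left minimal indices, and Proposition \ref{steps} gives the type. The last claim follows from the Smith form over $\cO_\infty$, since $E\cC_1$ and $\cC_1$ have the same normal rank.

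(b) Proposition \ref{steps} gives an admissible $F$ such that $F\cC_1$ has type $(\theta,\nu)$. Let the columns of $N$ be a basis of $\ker F$. Their span may meet the range of $J$, so we move it without changing the type.

Choose $\lam_0$ with $A(\lam_0)$ nonsingular. Each transfer deletes one index, so $d\le n+r-\nrank\cS=r-\nrank G$. Hence there is $X_0\in\C^{r\times d}$ of rank $d$ with $G(\lam_0)X_0=0$. Put
$$X=\begin{bmatrix}\Lambda_{m-1}(\lam_0)\otimes A(\lam_0)^{-1}BX_0\\\Lambda_{k-1}(\lam_0)\otimes X_0\end{bmatrix},\qquad Q=\frac1{\lam-\lam_0}\,\cC_1(\lam)X.$$
Since $\cC_1(\lam_0)X=0$, the matrix $Q$ is constant and equals the leading coefficient of $\cC_1$ times $X$. As $k\ge2$, its last $r$ rows are $X_0$.

Choose $\tau$ so that the last $r$ rows of $N'=N+\tau Q$ have rank $d$. The last $r$ rows of $J$ vanish. So Observation \ref{obs} gives an $E$ with $EJ=\diag(v\otimes I_n,w\otimes I_r)$ whose kernel is the range of $N'$.

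Every left null vector of $\cC_1$ annihilates $Q$, so $\hY_{\cS}N'=\hY_{\cS}N$. By Theorem \ref{main}(b) and (N1), $E\cC_1$ is a linearization with left minimal indices $(\theta,0,\dots,0)$. The columns of $Q$ lie in $\mu\cC_1\cO_\infty^s$, because $\lam/(\lam-\lam_0)$ is proper. Thus $N'$ and $N$ define the same module in (N2), and the structure at infinity is $\nu$.

(c) Under the rank hypothesis, $[\,0\ \ Y_R\,]$ is a left minimal basis of $\cS$. So we may take $\hY_{\cS}=[\,0\ \ \hY_R\,]$. Let $N_K$ consist of the last $kr$ rows of $N'$, and put $N''=\left[\begin{smallmatrix}0\\N_K\end{smallmatrix}\right]$. By Observation \ref{obs}, choose $E_L$ nonsingular with first block column $v\otimes I_n$, and $E_K$ with first block column $w\otimes I_r$ and with kernel the range of $N_K$. We have
$$\hY_RN_K=\hY_{\cS}N''=\hY_{\cS}N'.$$
By Theorem \ref{main}(a) and (N1), $\diag(E_L,E_K)\cC_1$ is a Rosenbrock linearization with left minimal indices $(\theta,0,\dots,0)$.

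If $\nu=\kappa$, the pencil in (b) is strong. Since $\hY_{\cS}(\infty)N''=\hY_{\cS}(\infty)N'$, Theorem \ref{main}(b) shows that the new pencil is strong too. If $\kappa=0$, the cokernel of $\mu\cC_1$ is torsion free, so $\mu\cC_1\cO_\infty^s=\{x\in\cO_\infty^s:\hY_{\cS}x=0\}$. This module contains the columns of $N'-N''$, and (N2) again gives $\nu$.
\end{proof}

\begin{remark}\rm
For given $A$, $C$ and $D$, the equality $\nrank G=\nrank R$ holds for almost all $B$. Indeed, $\nrank G\le\nrank R$ always. Choose $\lam_0$ with $A(\lam_0)$ nonsingular and $\rank R(\lam_0)=\nrank R$. Since $D(\lam_0)$ is square, some $X$ gives $\rank(D(\lam_0)+CX)=\rank R(\lam_0)$. So equality holds for $B=A(\lam_0)X$, and hence on a nonempty Zariski open set.
\end{remark}

For $n=0$, parts (a) and (b) list all Kronecker forms of linearizations in $\mathcal L_1(P)$.

\begin{exam}\rm
Let $P$ have left minimal indices $(3,2,1)$. One transfer with $\nu=\kappa$ gives $(4,2)$, $(3,3)$ or $(5,1)$. A second gives $(6)$, and a third is impossible. So, for each nonzero ansatz vector, the left minimal indices of the strong linearizations in $\mathcal L_1(P)$ are exactly
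$$(3,2,1),\quad(4,2,0),\quad(3,3,0),\quad(5,1,0),\quad(6,0,0).$$
Only the first list occurs with full Z-rank. The pencils that are not strong linearizations have codimension three.
\end{exam}

\section{Double ansatz pencils and related spaces}
Let $m,k\ge2$ and $n\geq1$. The double ansatz pencil of \cite[Section 5]{BB} is (\ref{pencil}) with $v=e_m$, $w=e_k$ and with $L$, $K$ block-symmetric. It is stated there to be a Rosenbrock linearization if and only if $A_m$ is nonsingular. A condition on $D_k$ is needed as well.

\begin{corollary}
The double ansatz pencil is a Rosenbrock linearization of $\cS$ if and only if both $A_m$ and $D_k$ are nonsingular.
\end{corollary}

\begin{proof}
The leading coefficients of $L$ and $K$ are block anti-triangular, with $A_m$ and $D_k$ on the antidiagonals. If these two matrices are nonsingular, then $L$ and $K$ are regular. So $d_L=d_K=0$, and Theorem \ref{main}(a) applies.

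Every block in the first block column of $K$ is a scalar polynomial multiple of $D_k$. So if $D_kx=0$ with $x\ne0$, the vector $\left[\begin{smallmatrix}0\\e_1\otimes x\end{smallmatrix}\right]$ is annihilated by $\LL$. It is not annihilated by $\cC_1$. By Theorem \ref{main}(c), $\LL$ is not a linearization of $\cS$. The case of singular $A_m$ is the same.
\end{proof}

\begin{remark}\rm
The transposes of the pencils in the space $\LL_2(G)$ of \cite{BB} form the space $\LL_1$ of the system matrix $\cS^T$. All our results therefore hold for $\LL_2(G)$, with left and right interchanged and with $\left[\begin{smallmatrix}-B\\D\end{smallmatrix}\right]$ in place of $R$.

The spaces for non-monomial bases in \cite[Section 6]{BB} differ from $\LL_1(G)$ and $\LL_2(G)$ by a fixed nonsingular block diagonal factor. Such a factor preserves Kronecker forms and every notion in Definition \ref{defs}, so the results carry over to those spaces as well.
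\end{remark}

\end{document}
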